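# Global Convergence of SAGE with Merging for Separated Superimposed Signals

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The space-alternating generalized EM (SAGE) algorithm is a standard tool for fitting a sum of $K$ sinusoids or delayed pulses to $N$ samples in Gaussian noise. The likelihood has many local maxima, and the usual convergence theory does not say which one the algorithm finds.**

**This paper gives a global theory when $K$ is known, the components are a sufficiently large constant number of Rayleigh lengths apart, and the weakest lies above a noise threshold. Suppose that the hidden data carry more than half of the noise and that nearby estimates are merged. We prove that SAGE in random order then converges from every starting point to the maximum-likelihood estimate over separated models. The expected likelihood gap contracts at a rate per sweep independent of $K$, $N$ and the amplitudes. For uniformly sampled sinusoids at separation $\Delta$, in any fixed dimension, an integrated signal-to-noise ratio of order $K^{C/\Delta}\log N$ suffices with high probability. For pulses with rapidly decaying sidelobes, order $\log N$ suffices. Without merging, the algorithm can fail only if its estimates stay clustered. By contrast, for large $K$ the EM algorithm has well-separated spurious fixed points even without noise.**

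## I. Introduction

Many problems in radar, array processing and channel sounding reduce to fitting a sum of $K$ signals, each with an unknown amplitude and an unknown frequency, delay or direction. Maximum-likelihood (ML) estimation then requires a $K$-fold search over a surface with many local maxima. The EM algorithm of Feder and Weinstein [2] replaces this search by $K$ separate ones, at the price of dividing the noise among the components. Fessler and Hero [1] observed that if the components are updated one at a time, each may be given all of the noise. Their SAGE method became a standard estimator for multipath channels [3]. RELAX [4] and alternating projection [5] are close relatives.

The superimposed-signal analysis in [1] treats the linear problem, in which only the amplitudes are unknown, and the general convergence theorems there are local. In that theory, the hidden-data space governs the speed of the algorithm. We show that in the nonlinear problem it also governs which fixed points exist.

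Suppose that $K$ is known, that the true components are a large constant number of Rayleigh lengths apart, and that the weakest is sufficiently far above the noise. We maximize the likelihood over models whose frequencies are at least a fixed distance $\delta$ apart. For the two signal families treated here, we prove the following.

- If the hidden data carry more than half of the noise, the ML estimate is the only $\delta$-separated fixed point of classical SAGE.
- If, in addition, an updated component absorbs any estimate within distance $\delta$, then SAGE in random order converges geometrically to the ML estimate from every starting point. Neither the required separation nor the rate per sweep depends on $K$ or on the ratio of the amplitudes.
- Neither ingredient can simply be dropped. For sinusoids, spurious fixed points appear when the noise share is small, as it is in EM, and also when merging is omitted.

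Earlier guarantees for likelihood ascent and related iterations describe a neighborhood of the solution [6]–[8], an asymptotic regime [9], or the decay of the residual [10]. Convex programs [11], [12] and subspace methods [13], [14] recover separated frequencies without an initial estimate, and with far better separation constants than ours, but they do not maximize the likelihood. Greedy methods with tapering and local refinement [15], [16] obtain their guarantees by constructing an accurate start. We know of no earlier theorem that takes a likelihood-ascent method for this problem from an arbitrary start to the ML estimate.

Several of our tools are borrowed. Excluding or merging nearby frequencies appears in [17], [18]. Summing the gains of trial exchanges is the standard way to analyze local search [19], and replacement algorithms for finite dictionaries were analyzed in [20]. Our near-orthogonality bound is a variant of the generalized Hilbert inequality [21]. The main obstacle is that the sidelobes of untapered sinusoids are not summable, so at constant separation an individual update may select a false peak. We therefore never try to show that a particular update is correct. We show that the average gain available to the $K$ updates is at least a constant times the remaining gap divided by $K$.

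Section II defines the algorithm and states the general theorems. Sections III and IV apply them to sinusoids and to pulses, and Section V discusses limitations. Appendix A proves global convergence, Appendix B treats the noise, and Appendix C proves near-orthogonality for sinusoids.

## II. The SAGE Algorithm with Merging

### A. Problem

Let $N_1,\dots,N_d\ge2$ be integers with product $N$. The samples are indexed by $t=(n_1/N_1,\dots,n_d/N_d)$, where $0\le n_l<N_l$. Frequencies lie on the torus $\mathbb T=\prod_l\mathbb R/N_l\mathbb Z$, and $|f-f'|$ is the largest of the $d$ circular distances. The unit is thus one Rayleigh length. A set is *$\delta$-separated* if its points are at least $\delta$ apart.

Given known weights with $\sum_t|g_t|^2=1$, define

$$a(f)=\big(g_te^{2\pi i f\cdot t}\big)_t,\qquad \kappa(x)=\sum_t|g_t|^2e^{2\pi i x\cdot t},\qquad \|w\|_*=\max_{f\in\mathbb T}|\langle a(f),w\rangle| .$$

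The first two formulas also apply to complex arguments. Inner products are conjugate-linear in the first argument, and $\partial_l=\partial/\partial f_l$. We assume that for some $b\in(0,1]$,

$$1-|\kappa(x)|^2\ge b\min(|x|^2,1)\qquad\text{for all }x\in\mathbb T. \tag{1}$$

A parameter vector $\theta=(\beta_j,\nu_j)_{j=1}^K$ consists of complex amplitudes and frequencies. Its signal is $s(\theta)=\sum_j\beta_ja(\nu_j)$. We observe

$$y=s(\theta^\circ)+w,\qquad \theta^\circ=(\alpha_k^\circ,f_k^\circ)_{k=1}^K,$$

where $w$ is white circular Gaussian noise of variance $\sigma^2$. Maximizing the likelihood means minimizing

$$L(\theta)=\|y-s(\theta)\|^2 .$$

Call label $j$ *active* if $\beta_j\ne0$. Fix $\delta\ge1$, and let $\Theta$ be the closed set of all $\theta$ whose active labels have frequencies at least $\delta$ apart. In this paper, the ML estimate is the minimizer of $L$ over $\Theta$.

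Let $\mathbb D$ be the closed unit polydisc in $\mathbb C^d$. The following property says that distant components interact weakly.

*Definition 1:* A number $\delta$ is an *$(\eta,q)$-decoupling distance* if, for all $\delta$-separated sets $\{f_k'\}$ and $\{f_j\}$ and all $z_k',z_j\in\mathbb D$, the matrix with entries

$$\langle a(f_k'+z_k'),\,a(f_j+z_j)\rangle\;\mathbf 1\{|f_k'-f_j|\ge\delta/2\}$$

has $\ell_q$ operator norm at most $\eta$.

### B. Hidden-Data Space

For a set $S$ of labels, write $s_S(\theta)=\sum_{j\in S}\beta_ja(\nu_j)$. Choose a *noise share* $\omega\in(0,1]$ and let

$$X^S=s_S(\theta)+w_1,\qquad Y=X^S+\sum_{j\notin S}\beta_ja(\nu_j)+w_2 ,$$

where $w_1,w_2$ are independent white noises of variances $\omega\sigma^2$ and $(1-\omega)\sigma^2$. The law of $Y$ given $X^S$ does not involve the components in $S$, so $X^S$ is admissible in the sense of [1]. Its Fisher information is proportional to $1/\omega$. The SAGE algorithm of [1] has $\omega=1$, and EM with equal shares has $\omega=1/K$.

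With residual $r=y-s(\theta)$, the E-step gives $x^S=s_S(\theta)+\omega r$. Changing $s_S$ by a *step* $u$ raises the expected hidden-data log-likelihood by $G(u)/\sigma^2$, where

$$G(u)=2\operatorname{Re}\langle u,r\rangle-\|u\|^2/\omega . \tag{2}$$

We call $G(u)$ the *gain*.

### C. Algorithm

The *classical update* of label $j$ takes $S=\{j\}$, chooses $\nu_j$ to maximize $|\langle a(f),x^S\rangle|$ over $\mathbb T$, and sets $\beta_j=\langle a(\nu_j),x^S\rangle$. It may leave $\Theta$.

A *move* for label $j$ is a triple $(\beta,f,S)$. Here $S$ consists of $j$, all active labels with $|\nu_k-f|<\delta$, and any selection of those with $|\nu_k-f|=\delta$. The move sets $(\beta_j,\nu_j)=(\beta,f)$ and sets the other amplitudes in $S$ to zero. Its step is $u=\beta a(f)-s_S(\theta)$.

**SAGE Algorithm with Merging**

Choose any $\theta^0\in\Theta$. For $n=0,1,\dots$:

1. Choose a label $j$.
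2. E-step: compute $r=y-s(\theta^n)$, which determines every $x^S$.
3. M-step: make a move for label $j$ that maximizes (2). Call its step $u^n$ and the result $\theta^{n+1}$.

For given $(f,S)$, the best amplitude is $\langle a(f),x^S\rangle$. The M-step is therefore still a search over one frequency, and its maximum is attained by compactness. In *random order*, the labels are independent and uniform. In *cyclic order*, $j=1+(n\bmod K)$. Ties are broken by any measurable rule.

### D. Monotonicity

*Theorem 1:* SAGE with merging stays in $\Theta$. With or without merging, $G(u^n)\ge0$ and

$$L(\theta^n)-L(\theta^{n+1})=G(u^n)+(1/\omega-1)\|u^n\|^2 . \tag{3}$$

*Proof:* A move deactivates every other label closer than $\delta$ to the new frequency. The step $u=0$ is always available: an active label can stay, and an inactive one can take the place of an active one. If there is no active label, or no merging, it can take amplitude zero. Expanding $\|r-u^n\|^2$ gives (3). □

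### E. Convergence

Fix $\omega\in(1/2,1]$ and put

$$\lambda=2-1/\omega,\qquad \gamma=1-\frac{\lambda}{2K}.$$

Unless stated otherwise, $C,c,c_0,\eta_0$ are positive constants depending only on $d,b,\omega$. The values of $C$ and $c$ may change from line to line, while $c_0$ and $\eta_0$ are small constants fixed in the appendices.

**Throughout this subsection, (1) holds and $\delta\ge 1$ is an $(\eta_0,2)$-decoupling distance.** The data are fixed, expectations refer to the choice of labels, and parameter vectors that differ only in their labeling are identified.

*Definition 2:* Let $\theta^*=(\alpha_k,f_k)_{k=1}^K$ have $3\delta$-separated frequencies and $\alpha_{\min}=\min_k|\alpha_k|>0$. It is an *anchor* for $y$ if its residual $w^*=y-s(\theta^*)$ satisfies $\|w^*\|_*\le\eta_0\alpha_{\min}$ and the stationarity equations

$$\langle a(f_k),w^*\rangle=0,\qquad \operatorname{Re}\langle\alpha_k\partial_la(f_k),w^*\rangle=0\qquad\text{for all }k,l. \tag{4}$$

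*Theorem 2:* Suppose that $y$ has an anchor $\theta^*$, and let $D(\theta)=L(\theta)-L(\theta^*)$.

1) The anchor is the unique minimizer of $L$ over $\Theta$. If $\theta\in\Theta$ and $D(\theta)<c_0\alpha_{\min}^2$, then after relabeling,
$$\sum_k\big(|\beta_k-\alpha_k|^2+|\alpha_k|^2|\nu_k-f_k|^2\big)\le C D(\theta).$$

2) At every such $\theta$, the update with merging coincides with the classical update.

3) From every $\theta^0\in\Theta$, SAGE with merging in random order converges almost surely to $\theta^*$, and
$$\mathbb E\,D(\theta^n)\le\gamma^nD(\theta^0).$$

4) If $\omega<1$, it also converges to $\theta^*$ in cyclic order from every $\theta^0\in\Theta$.

For $\omega=1$, each sweep of $K$ random updates thus multiplies the expected gap by at most $e^{-1/2}$. The same argument shows how the unmodified algorithm can fail.

*Theorem 3:* Suppose that $y$ has an anchor $\theta^*$. Run classical SAGE from any starting point.

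1) If every label is updated infinitely often and $\theta^n$ converges to a point of $\Theta$, that point is $\theta^*$. In particular, $\theta^*$ is the only fixed point in $\Theta$.

2) In random order, almost surely either $\theta^n\to\theta^*$, or $\theta^n\notin\Theta$ for all large $n$.

Without noise, a $3\delta$-separated true parameter with nonzero amplitudes is itself an anchor. The next theorem allows noise.

*Theorem 4:* Suppose that the true amplitudes are nonzero and the true frequencies are $\Delta$-separated, where $\Delta\ge4\delta$ is an $(\eta_0,q)$-decoupling distance for some $q\in[2,\infty]$. If

$$K^{1/q}\|w\|_*\le c\min_k|\alpha_k^\circ|,$$

then $y$ has an anchor. For every $k$, it satisfies

$$|\alpha_k-\alpha_k^\circ|+|\alpha_k^\circ|\,|f_k-f_k^\circ|\le CK^{1/q}\|w\|_* .$$

If some components are below the noise, or if $K$ is too large, the signal is still estimated well.

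*Theorem 5:* Suppose that the true signal has at most $K$ components, with $3\delta$-separated frequencies and arbitrary amplitudes. For every $w$ and every $\theta^0\in\Theta$, SAGE with merging in random order satisfies

$$\mathbb E\|s(\theta^n)-s(\theta^\circ)\|^2\le2\gamma^n\|s(\theta^0)-s(\theta^\circ)\|^2+CK\|w\|_*^2 .$$

To apply these results we need the size of $\|w\|_*$. Bernstein's inequality for trigonometric polynomials [22] gives, for every multi-index $m$,

$$|\langle\partial^ma(f),w\rangle|\le(2\pi)^{|m|}\|w\|_* . \tag{5}$$

Hence $\|w\|_*$ is at most twice the maximum of $|\langle a(f),w\rangle|$ over a grid of $CN$ points. Each of these inner products is circular Gaussian with variance $\sigma^2$. A union bound gives

$$\|w\|_*^2\le C\sigma^2\log N\qquad\text{with probability at least }1-1/N. \tag{6}$$

The last term in Theorem 5 is then $O(\sigma^2K\log N)$, the order obtained by semidefinite programming in [12].

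## III. Example 1: Uniformly Sampled Sinusoids

Let $g_t=N^{-1/2}$. For $d=1$ this is line spectral estimation. For larger $d$ it covers joint estimation of delay, Doppler shift and direction on uniform grids. The kernel is a product of the factors

$$\kappa_{N_l}(x)=\frac1{N_l}\sum_{n=0}^{N_l-1}e^{2\pi ixn/N_l}=\frac{e^{2\pi ix}-1}{N_l(e^{2\pi ix/N_l}-1)} . \tag{7}$$

### A. SAGE Algorithm

Condition (1) holds with $b=1/10$, and it suffices to check one factor. For $1\le|x|\le N_l/2$ we have $|\kappa_{N_l}(x)|\le1/(2|x|)$. For $|x|\le1$, use

$$1-|\kappa_{N_l}(x)|^2=\frac2{N_l^2}\sum_{n,n'}\sin^2\frac{\pi x(n-n')}{N_l}.$$

At least $N_l^2/5$ ordered pairs satisfy $N_l/4\le|n-n'|\le N_l/2$, and each contributes at least $x^2/4$ to the sum.

*Theorem 6:* For uniform weights and $2\le q<\infty$, every $\delta\ge\max(q,16)$ is a $(C_dq/\delta,\,q)$-decoupling distance, where $C_d\ge1$ depends only on $d$.

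The proof is in Appendix C.

*Corollary 1:* Fix $d$ and $\omega\in(1/2,1]$. There are constants $\delta_0$ and $C$ with the following property. Let $\delta\ge\delta_0$, let the $K$ true frequencies be $\Delta$-separated with $\Delta\ge4\delta$, and suppose that

$$\min_k|\alpha_k^\circ|^2> C\sigma^2K^{C/\Delta}\log N . \tag{8}$$

Then, with probability at least $1-1/N$ over the noise, $y$ has an anchor. On this event, the conclusions of Theorems 2 and 3 hold for all starting points.

*Proof:* Apply Theorem 6 to $\delta$ with $q=2$, and to $\Delta$ with $q=\eta_0\Delta/C_d$. For large $\delta_0$, both give decoupling at level $\eta_0$. Then use (6) and Theorem 4. □

When also $\Delta\ge\log K$, condition (8) asks for an integrated signal-to-noise ratio of order $\log N$. This is the order of the usual threshold for one sinusoid, since the largest of the $N$ independent noise correlations at integer frequencies is about $\sigma\sqrt{\log N}$.

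From the zero start, (4) and Lemma 2 below give $D(\theta^0)=\|s(\theta^*)\|^2\le2K\alpha_{\max}^2$, where $\alpha_{\max}=\max_k|\alpha_k|$. The expected gap is therefore at most $\varepsilon\alpha_{\min}^2$ after

$$\frac2\lambda\log\frac{2K\alpha_{\max}^2}{\varepsilon\alpha_{\min}^2}$$

sweeps. The dynamic range enters only through this logarithm.

### B. Spurious Fixed Points

The EM algorithm with equal shares makes all $K$ classical updates simultaneously, with $\omega=1/K$.

*Theorem 7:* Let $d=1$, with uniform weights and no noise. There is an absolute constant $c>0$ for which the following hold.

1) Let $\Delta\ge3\delta$ be an integer, $N=K\Delta$, and $y=\sum_{k=1}^Ka(k\Delta)$. There is a $\Delta$-separated point, each of whose frequencies is more than one Rayleigh length from every true frequency, that is fixed by SAGE with or without merging whenever $\omega<c$. It is fixed by EM whenever $K>1/c$.

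2) Let $K=2$, $N\ge3$, and $y=a(0)+\varepsilon a(f)$, with $f\ne0$ and $0<\varepsilon<c$. For every $\omega\le1$, classical SAGE has a fixed point with $L>0$.

*Proof:* 1) Summing the geometric series in $k$ gives

$$\Big\langle a(x'),\sum_ka(x+k\Delta)\Big\rangle=\kappa_\Delta(x-x').$$

Let $\nu\in(1,2)$ maximize $|\kappa_\Delta|$ between its zeros at $1$ and $2$, and put $\beta=\kappa_\Delta(-\nu)$. Then $|\beta|\ge|\kappa_\Delta(3/2)|\ge2/(3\pi)$. Give label $k$ the amplitude $\beta$ and the frequency $\nu_k=\nu+k\Delta$. The residual satisfies

$$\langle a(x),r\rangle=\kappa_\Delta(-x)-\beta\kappa_\Delta(\nu-x).$$

This $\Delta$-periodic function vanishes at $\nu$. Its derivative there, multiplied by $\bar\beta$, is purely imaginary by the choice of $\nu$. Thus (4) holds at this point, and $\|r\|_*\le2$.

By Lemma 1c) of Appendix A, a step that replaces one component has $G(u)\le(C-1/\omega)\|u\|^2$, with $C$ absolute.

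A step that merges has the form $u=\beta'a(f)-\beta a(\nu_j)-\beta a(\nu_k)$, with $|f-\nu_j|\ge2\delta$. Since $a(\nu_j)\perp a(\nu_k)$,

$$\|u\|\ge|\beta'|-2|\beta|,\qquad \|u\|\ge|\langle a(\nu_j),u\rangle|\ge|\beta|-|\beta'|/4 .$$

Hence $4\|u\|\ge|\beta|+|\beta'|/4$, and so $16\|u\|^2\ge|\beta\beta'|$. It follows that

$$G(u)\le4|\beta'|-\|u\|^2/\omega\le(64/|\beta|-1/\omega)\|u\|^2 .$$

For small $\omega$, every nonzero step therefore has negative gain.

2) Let $\beta a(\nu)$ be a best one-term fit to $y$. Its residual satisfies (4) and $\|r\|\le\varepsilon$, while $|\beta|\ge1-\varepsilon$. Also $r\ne0$, because any three vectors $a(\cdot)$ with distinct frequencies are linearly independent. Set both components equal to $(\beta/2,\nu)$. Lemma 1c) gives $G(u)\le(C\varepsilon-1)\|u\|^2$ for every classical step. □

The shares in a simultaneous update of this kind sum to one, so at most one can exceed $1/2$. Sequential updating is what allows every component to meet the hypothesis of Theorem 2.

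## IV. Example 2: Delayed Pulses

In multipath delay estimation [2], $y$ is the discrete Fourier transform of the received waveform, $g_t$ is the spectrum of the known pulse, and $f$ is a delay. Suppose that (1) holds and

$$|\kappa(x)|\le A(1+|x|)^{-d-1}\qquad\text{for all }x\in\mathbb T. \tag{9}$$

For example, let $|g_t|^2$ be proportional to a fixed nonzero smooth function $\varphi\ge0$ with compact support in $(0,1)^d$. By Poisson summation, both conditions hold with fixed constants once all $N_l$ are large.

*Corollary 2:* Under (1) and (9), Corollary 1 holds with (8) replaced by

$$\min_k|\alpha_k^\circ|^2> C\sigma^2\log N .$$

The constants $\delta_0$ and $C$ now depend on $d,b,\omega$ and $A$.

*Proof:* Let $\chi$ be a smooth compactly supported function equal to one on $[0,1]^d$. Write $\chi(t)e^{2\pi iz\cdot t}=\int\psi_z(h)e^{2\pi ih\cdot t}dh$. The functions $\psi_z$ decay rapidly, uniformly for $z\in2\mathbb D$. Since

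$$\kappa(x+z)=\int\kappa(x+h)\psi_z(h)\,dh,$$

the bound (9) holds for $\kappa(x+z)$ with $CA$ in place of $A$.

A $\delta$-separated set has at most $Cm^d$ points within distance $m\delta$ of a given point, for $m\ge1$. The matrix in Definition 1 therefore has absolute row and column sums at most $CA\delta^{-d-1}$. Every large $\delta$ is thus an $(\eta_0,q)$-decoupling distance for all $q$. Apply (6) and Theorem 4 with $q=\infty$. □

## V. Discussion

For separated superimposed signals, the hidden-data space determines more than the local rate. Under our assumptions, a noise share above $1/2$ removes every separated spurious fixed point. The only failure left is the clustering of estimates, and merging removes it.

The results have several limits. The separation constants are not evaluated and would be large, so nothing is claimed near or below the Rayleigh limit. The likelihood is maximized over $\delta$-separated models, and the exact convergence results require the correct $K$. We count M-steps and assume that each one-frequency search is solved exactly.

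For cyclic order we prove convergence without a rate, and only for $\omega<1$. The cyclic algorithm with $\omega=1$ is covered only by the first part of Theorem 3. We do not know whether the factor $K^{C/\Delta}$ in (8) is necessary, or where between the constant of Theorem 7 and $1/2$ the critical noise share lies.

## Appendix A: Global Convergence

Call a vector *$f$-local of mass $m$* if it equals $\int_{\mathbb D}a(f+z)\,d\mu(z)$ for a complex measure $\mu$ of total variation at most $m$. For $|h|\le1/2$, Cauchy's formula on $\mathbb D$ shows that $a(f+h)$ and $\partial_la(f+h)$ are $f$-local of mass $C$, and that $a(f+h)-a(f)$ is $f$-local of mass $C|h|$.

In the setting of Definition 1, let $v_k'$ be $f_k'$-local of mass $1$, and let $v_j$ be $f_j$-local of mass $m_j$. Normalize the measures and integrate over their product. Minkowski's inequality gives

$$\Big\|\Big(\sum_{j:\,|f_k'-f_j|\ge\delta/2}\langle v_k',v_j\rangle\Big)_k\Big\|_q\le\eta\|m\|_q . \tag{10}$$

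*Lemma 1:* Let $v=\alpha a(f)-\beta a(f+h)$, where $h\in\mathbb R^d$ is a shortest representative. The following hold with $C$ depending only on $d$ and $b$.

a) We have $\|v\|^2\ge b\max(|\alpha|,|\beta|)^2\min(|h|^2,1)$. If $|h|\le1/2$, then $|\alpha-\beta|+(|\alpha|+|\beta|)|h|\le C\|v\|$.

b) The vector $v$ is the sum of an $f$-local and an $(f+h)$-local vector, each of mass $C\|v\|$. Also $|\langle v,w\rangle|\le C\|v\|\|w\|_*$ for every $w$.

c) If $\alpha\ne0$, $\langle a(f),w\rangle=0$, and $\operatorname{Re}\langle\alpha\partial_la(f),w\rangle=0$ for all $l$, then

$$|\operatorname{Re}\langle v,w\rangle|\le C\|w\|_*\|v\|^2/|\alpha| .$$

*Proof:* The squared distance from either unit vector to the complex line through the other is $1-|\kappa(h)|^2$. With (1), this gives the first bound.

If $|h|>1/2$, then $|\alpha|+|\beta|\le C\|v\|$, which gives b). It also gives c), since in that case $|\langle v,w\rangle|\le|\beta|\|w\|_*$ and $|\alpha\beta|\le C\|v\|^2$.

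If $|h|\le1/2$, write

$$v=(\alpha-\beta)a(f)-\beta\big(a(f+h)-a(f)\big).$$

The second term has norm at most $C|\beta||h|\le C\|v\|$, which completes a). Part b) follows from the same decomposition and (5). For c), expand

$$v=(\alpha-\beta)a(f)-\alpha\,h\cdot\partial a(f)+(\alpha-\beta)\,h\cdot\partial a(f)-\beta R,$$

where $|\langle R,w\rangle|\le C|h|^2\|w\|_*$ by (5). The first two terms contribute nothing to $\operatorname{Re}\langle v,w\rangle$. The other two contribute at most $C\|w\|_*\|v\||h|$, and $|h|\le C\|v\|/|\alpha|$. □

Now compare $\theta=(\beta_j,\nu_j)\in\Theta$ with a reference $\theta'=(\alpha_k,f_k)\in\Theta$, ignoring inactive components. Match $j$ with $k$ when $|\nu_j-f_k|<\delta/2$. Separation makes this matching one-to-one. The error $e=s(\theta')-s(\theta)$ is the sum of at most $2K$ *pieces*:

- a *matched* piece $\alpha_ka(f_k)-\beta_ja(\nu_j)$ for each matched pair;
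- a *missed* piece $\alpha_ka(f_k)$ for each unmatched $k$;
- a *ghost* piece $-\beta_ja(\nu_j)$ for each unmatched active $j$.

Let $V$ be the sum of the squared norms of the pieces.

*Lemma 2:* For every subfamily $\mathcal Q$ of pieces, with sum $u$,

$$\sum_{v\in\mathcal Q}|\langle v,u-v\rangle|\le C\eta_0\sum_{v\in\mathcal Q}\|v\|^2 .$$

*Proof:* By Lemma 1b), split each piece into a part local at its reference frequency and a part local at its estimated frequency. A missing part is zero. Two frequencies are closer than $\delta/2$ exactly when they belong to the same piece. Apply (10), with $q=2$, to the four ordered pairs of frequency sets, and use the Cauchy–Schwarz inequality. □

For small $\eta_0$ it follows that

$$\big|\|e\|^2-V\big|\le V/20 . \tag{11}$$

In particular, two members of $\Theta$ with the same signal have the same active components. Taking the zero reference shows that a bounded signal has bounded amplitudes.

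A list $u_1,\dots,u_J$ is a *cover* if each $u_j$ is the sum of a subfamily of pieces and each piece occurs in either one or two of these sums.

*Lemma 3:* Put $w'=y-s(\theta')$ and $D=L(\theta)-L(\theta')$. Let $B=0$ if $\theta'$ is an anchor, and $B=K\|w'\|_*^2$ otherwise. If $\eta_0$ is small enough, then

$$|D-V|\le\tfrac3{20}V+CB, \tag{12}$$

and every cover satisfies

$$\sum_jG(u_j)\ge\tfrac\lambda2D-CB . \tag{13}$$

*Proof:* Let $Z=\sum_v|\operatorname{Re}\langle v,w'\rangle|$, summed over all pieces. We first show that

$$Z\le\lambda V/20+CB. \tag{14}$$

For a general reference, Lemma 1b) gives $Z\le C\|w'\|_*\sqrt{2KV}$, which implies (14).

For an anchor, a matched piece contributes at most $C\eta_0\|v\|^2$ by Lemma 1c), and a missed piece contributes zero. A ghost contributes at most

$$\eta_0|\beta_j|\alpha_{\min}\le\eta_0(|\beta_j|^2+\alpha_{\min}^2)/2 .$$

Since the anchor has $K$ active components, there are no more ghosts than missed pieces. Each missed piece has norm at least $\alpha_{\min}$. Thus $Z\le C\eta_0V$, and (14) holds again.

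Now $D=\|e\|^2+2\operatorname{Re}\langle e,w'\rangle$, so (11) and (14) give (12).

For (13), let $V_j$ be the sum of the squared norms of the pieces in $u_j$. Then $V\le\sum_jV_j\le2V$. Since $r=e+w'$, Lemma 2 gives

$$\sum_j2\operatorname{Re}\langle u_j,r\rangle\ge2\sum_jV_j-C\eta_0V-4Z,\qquad \|u_j\|^2\le(1+C\eta_0)V_j .$$

Consequently, for small $\eta_0$,

$$\sum_jG(u_j)\ge(\lambda-C\eta_0)V-4Z\ge\tfrac34\lambda V-CB .$$

Combining this with (12) proves (13). □

*Trial moves:* Suppose that the reference is $3\delta$-separated. Extend the matching by assigning a different unmatched label to each missed component. A label assigned to $k$ tries a move with $(\beta,f)=(\alpha_k,f_k)$. A remaining ghost tries deleting itself, and a remaining inactive label tries the zero step.

These $K$ steps form a cover. Indeed, an active label within $\delta$ of $f_k$ cannot be matched to another reference frequency, so every additional label removed by a trial move is a ghost. A ghost is within $\delta$ of at most one $f_k$. It therefore occurs in its own step and in at most one other, while each remaining piece occurs once.

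The same trials with $S=\{j\}$ are available to classical SAGE. They also form a cover, with each piece used exactly once.

By (3) and (13), a random update of either kind from $\theta^n\in\Theta$ satisfies

$$\mathbb E\big[D(\theta^{n+1})\mid\theta^0,\dots,\theta^n\big]\le\gamma D(\theta^n)+CB/K . \tag{15}$$

*Proof of Theorem 5:* Take $\theta'=\theta^\circ$. Iterating (15) gives $\mathbb E D(\theta^n)\le\gamma^nD(\theta^0)+CB$. Apply (11) and (12) at times $0$ and $n$. □

*Proof of Theorem 2:* Take $\theta'=\theta^*$, so that $B=0$.

1) By (12), $D\ge V/2$. Thus $D\ge0$, with equality only at $\theta^*$. If $D<c_0\alpha_{\min}^2$ and $c_0$ is small, there is no missed piece. By Lemma 1a), every matched pair is then within distance $1/2$, and the stated bound follows.

2) At such a point, $|\beta_j|\ge\alpha_{\min}/2$ and

$$\|r\|_*\le\|w^*\|_*+\|e\|\le(\eta_0+C\sqrt{c_0})\alpha_{\min}.$$

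The quantity $|\langle a(f),x^{\{j\}}\rangle|$ is at least $|\beta_j|-\|r\|_*$ at $f=\nu_j$. By (1), it is at most $\sqrt{1-b}\,|\beta_j|+\|r\|_*$ when $|f-\nu_j|\ge1$. For small $\eta_0$ and $c_0$, every classical maximizer is therefore within $1$ of $\nu_j$. It is then at least $3\delta-2\ge\delta$ from the other estimates, so it is a legal move.

Conversely, an optimal move cannot deactivate a label, because by monotonicity part 1) applies to its result. The two updates thus have the same maximizers.

3) The expectation bound follows by iterating (15). Since $D(\theta^n)$ is nonnegative and nonincreasing, it tends to zero almost surely. Part 1) gives convergence of the parameters.

4) Let $D(\theta^n)\downarrow D_\infty$. By (3) and $\omega<1$, both $G(u^n)$ and $u^n$ tend to zero. The amplitudes are bounded. Choose a subsequence of sweeps along which, for every $j$, the state just before the update of label $j$ converges to some $\theta^{(j)}\in\Theta$. All these limits have the same signal. They therefore have the same active components, the same pieces, and the gap $D_\infty$.

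A trial move has gain at most $G(u^n)$. Pass to a further subsequence on which the set $S$ of each trial below is constant. Each trial then tends to a move for the limiting state with gain at most zero, where labels whose amplitudes tend to zero may be ignored.

Suppose first that all labels are active in $\theta^{(1)}$, and hence in every $\theta^{(j)}$. No label is deactivated between $\theta^{(j)}$ and $\theta^{(j+1)}$, so only component $j$ can change. Equality of the signals shows that it does not. The limits are therefore equal, and their $K$ trial moves form a cover with nonpositive gains.

Suppose instead that some label $j$ is inactive in $\theta^{(1)}$. Its amplitude cannot grow before its turn, so it is inactive in $\theta^{(j)}$. At that turn, let it try each of the $K$ moves to $(\alpha_k,f_k)$. For each ghost $j'$ of $\theta^{(j)}$, let it also try amplitude zero at the current frequency of $j'$, with $S=\{j,j'\}$. The limiting steps again form a cover with nonpositive gains.

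In both cases, (13) gives $D_\infty\le0$. □

*Proof of Theorem 3:* 1) By (3), the maximal gains tend to zero. By continuity, every classical trial step at the limit has nonpositive gain. These steps form a cover, so (13) gives $D\le0$, and the limit is $\theta^*$. That $\theta^*$ is itself fixed follows from parts 1) and 2) of Theorem 2.

2) Let $A_n$ be the event that $\theta^n\in\Theta$ and $D(\theta^n)\ge c_0\alpha_{\min}^2$. On $A_n$, the conditional expected decrease of $L$ is at least $\lambda c_0\alpha_{\min}^2/(2K)$, by (15). Since $L$ is nonnegative and nonincreasing, $\sum_n\mathbb P(A_n)<\infty$. Almost surely, only finitely many $A_n$ occur.

If the sequence visits $\Theta$ infinitely often, it thus reaches a point of $\Theta$ with $D<c_0\alpha_{\min}^2$. From the first such time, parts 2) and 3) of Theorem 2 apply. □

## Appendix B: An Anchor Exists

*Proof of Theorem 4:* Put $A_k=|\alpha_k^\circ|$ and $A_{\min}=\min_kA_k$. For $\zeta_k=(\xi_k,h_k)\in\mathbb C\times\mathbb R^d$ with Euclidean norm $|\zeta_k|\le A_k/2$, define

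$$v_k(\zeta_k)=\alpha_k^\circ\Big[(1+\xi_k/A_k)\,a(f_k^\circ+h_k/A_k)-a(f_k^\circ)\Big].$$

Let $J_k(\zeta_k)$ be its Jacobian in the $d+2$ real variables. The columns of $J_k$ are $f_k^\circ$-local of mass $C$, and $v_k$ is $f_k^\circ$-local of mass $C|\zeta_k|$. Moreover,

$$\|J_k(\zeta_k)-J_k(0)\|\le C|\zeta_k|/A_k .$$

Letting $\zeta_k\to0$ in Lemma 1a) shows that $\Gamma_k=\operatorname{Re}\big(J_k(0)^HJ_k(0)\big)\succeq cI$.

The stationarity equations (4) are $F_k(\zeta)=0$ for all $k$, where

$$F_k(\zeta)=\operatorname{Re}\Big(J_k(\zeta_k)^H\Big(w-\sum_jv_j(\zeta_j)\Big)\Big).$$

We bound the three parts of $F_k$.

- The noise term has norm at most $C\|w\|_*$, by (5).
- The term $j=k$ equals $-\Gamma_k\zeta_k+O(|\zeta_k|^2/A_k)$.
- The sum over $j\ne k$ has $\ell_q$ norm, over $k$, at most $C\eta_0\|\zeta\|_q$. This is (10) with $\Delta$ in place of $\delta$.

Hence the continuous map $T(\zeta)_k=\zeta_k+\Gamma_k^{-1}F_k(\zeta)$ satisfies

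$$\|T(\zeta)\|_q\le C_1\big(K^{1/q}\|w\|_*+\|\zeta\|_q^2/A_{\min}+\eta_0\|\zeta\|_q\big),$$

where $C_1\ge1$ depends only on $d$ and $b$.

Require $\eta_0\le1/(4C_1)$, and put $R=2C_1K^{1/q}\|w\|_*$. If the constant in the hypothesis is small, then $R\le A_{\min}/(4C_1)$, and $T$ maps the ball $\|\zeta\|_q\le R$ into itself. Brouwer's theorem gives a solution of $F(\zeta)=0$ in this ball.

This solution obeys the stated error bound. Its amplitudes have modulus at least $A_{\min}/2$, and its frequencies are at least $\Delta-1\ge3\delta$ apart.

It remains to bound the residual. For any $f$, at most one $f_j^\circ$ is closer than $\Delta/2$, and it contributes at most $CR$ to $\langle a(f),\sum_jv_j\rangle$. The others contribute at most $C\eta_0R$ in total, by (10) with the one-point set $\{f\}$. Thus

$$\|w^*\|_*\le\|w\|_*+CR .$$

This is at most $\eta_0A_{\min}/2$ once the constant in the hypothesis is small enough. □

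## Appendix C: Near-Orthogonality of Sinusoids

*Proof of Theorem 6:* Constants here depend only on $d$. Divide the $l$th circle into $M_l=\lceil N_l/\delta\rceil$ half-open arcs of length $\delta_l=N_l/M_l\le\delta$, centered at the multiples of $\delta_l$. Each product cell contains at most one point of a $\delta$-separated set. We may therefore index the rows and columns of the matrix by cells $m',m\in\prod_l\mathbb Z_{M_l}$, with zeros for empty cells. Let $p_l=m_l-m_l'$, represented with $|p_l|\le M_l/2$.

An *elementary array* for coordinate $l$ has entries $P(m')W(p_l)Q(m)$, where $|P|,|Q|\le1$. Its *cost* is the norm of convolution with $W$ on $\ell_q(\mathbb Z_{M_l})$. The entrywise product of one elementary array per coordinate is a tensor product of convolutions between two diagonal contractions. Its norm is thus at most the product of the costs.

Without the indicator, each matrix entry is a product over $l$ of factors $\kappa_{N_l}(x-x')$. Here $x$ and $x'$ are the $l$th coordinates of $f_j+z_j$ and $f_k'+\bar z_k'$. Their imaginary parts are at most $1$ in absolute value. Split each factor into a *near part*, where $|p_l|<8$, and a *far part*.

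*Near part:* The sum in (7) expresses the factor as an average of products of bounded functions of $x$ and of $x'$. The near part is therefore a sum of elementary arrays of total cost at most $C$.

*Far part:* This part occurs only if $M_l\ge16$, in which case $\delta_l\ge\delta/2$. Write $x=\delta_l(m_l+\xi)$ and $x'=\delta_l(m_l'+\xi')$ modulo $N_l$, with $|\xi|,|\xi'|\le1$. By (7),

$$\kappa_{N_l}(x-x')=(e^{2\pi ix}e^{-2\pi ix'}-1)\,H(p_l+\xi-\xi'),\qquad H(\zeta)=\frac1{N_l(e^{2\pi i\zeta/M_l}-1)} .$$

The first factor is a sum of two products of bounded row and column functions, so it changes the cost by at most a constant factor.

Since $|e^{2\pi iz}-1|\ge c|z|$ for $|z|\le3/4$, we have $|H(\zeta)|\le C/(\delta|p|)$ on the disc $|\zeta-p|\le|p|/2$. By Cauchy's estimates, the $k$th Taylor coefficient of $H$ at $p$ is at most $C(\delta|p|)^{-1}(2/|p|)^k$ in modulus. The power $(\xi-\xi')^k$ is a sum of $2^k$ products of row and column functions bounded by $1$. The terms with $k\ge1$ therefore have total cost at most

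$$\frac C\delta\sum_{|p|\ge8}\frac1{|p|}\sum_{k\ge1}\Big(\frac4{|p|}\Big)^k\le\frac C\delta .$$

The term $k=0$ is

$$H(p)=-\frac1{2\delta_l}\cdot\frac{1+i\cot(\pi p/M_l)}{M_l}.$$

By M. Riesz's theorem, the conjugate-function operator on $\mathbb R/\mathbb Z$, with kernel $\cot\pi(x-x')$, has $L^q$ norm at most $Cq$ for $2\le q<\infty$ [22], [23]. Compress it to the functions that are constant on $M_l$ equal arcs. This gives a convolution on $\mathbb Z_{M_l}$ of norm at most $Cq$. Its kernel is bounded by $1$ and equals $M_l^{-1}\cot(\pi p/M_l)+O(p^{-2})$ for $|p|\ge2$. It follows that $H(p)\mathbf 1\{|p|\ge8\}$ has cost at most $Cq/\delta$. The whole far part obeys the same bound.

Now expand the product over the coordinates. Since $q\le\delta$, the terms with at least one far factor have total norm at most $Cq/\delta$. On their support, the two frequencies are at least $7\delta_l\ge\delta/2$ apart, so the indicator equals one.

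The remaining term has at most $15^d$ nonzero entries in each row and column. Where the indicator equals one, some coordinate has circular distance at least $\delta/2\ge8$. By (7), that factor is at most $C/\delta$ in modulus, and the other factors are bounded. The absolute row and column sums of this term are therefore at most $C/\delta$, which completes the proof. □

## References

[1] J. A. Fessler and A. O. Hero, "Space-alternating generalized expectation-maximization algorithm," *IEEE Trans. Signal Processing*, vol. 42, 1994.

[2] M. Feder and E. Weinstein, "Parameter estimation of superimposed signals using the EM algorithm," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 36, 1988.

[3] B. H. Fleury, M. Tschudin, R. Heddergott, D. Dahlhaus, and K. I. Pedersen, "Channel parameter estimation in mobile radio environments using the SAGE algorithm," *IEEE J. Sel. Areas Commun.*, vol. 17, 1999.

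[4] J. Li and P. Stoica, "Efficient mixed-spectrum estimation with applications to target feature extraction," *IEEE Trans. Signal Processing*, vol. 44, 1996.

[5] I. Ziskind and M. Wax, "Maximum likelihood localization of multiple sources by alternating projection," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 36, 1988.

[6] Y. Traonmilin and J.-F. Aujol, "The basins of attraction of the global minimizers of the non-convex sparse spike estimation problem," *Inverse Problems*, vol. 36, 2020.

[7] M. Ferreira Da Costa and Y. Chi, "Local geometry of nonconvex spike deconvolution from low-pass measurements," *IEEE J. Sel. Areas Inform. Theory*, vol. 4, 2023.

[8] M. Kalra, M. Ferreira Da Costa, and K. Lee, "Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection," arXiv:2607.09593, 2026.

[9] S. Ye and E. Aboutanios, "Efficient and accurate frequency estimation of multiple superimposed exponentials in noise," arXiv:1512.02251, 2015.

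[10] B. Mamandipoor, D. Ramasamy, and U. Madhow, "Newtonized orthogonal matching pursuit: Frequency estimation over the continuum," *IEEE Trans. Signal Processing*, vol. 64, 2016.

[11] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[12] G. Tang, B. N. Bhaskar, and B. Recht, "Near minimax line spectral estimation," *IEEE Trans. Inform. Theory*, vol. 61, 2015.

[13] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," in *Proc. STOC*, 2015.

[14] A. Fannjiang, W. Li, and W. Liao, "Optimality of Gradient-MUSIC for spectral estimation," preprint, 2025.

[15] A. Eftekhari and M. B. Wakin, "Greed is super: A fast algorithm for super-resolution," preprint, 2015.

[16] Y. Han, Z. Huang, Y. Wang, and R. Zhang, preprint on sliding orthogonal matching pursuit for super-resolution, 2022 (cited from memory).

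[17] A. Fannjiang and W. Liao, "Coherence pattern-guided compressive sensing with unresolved grids," *SIAM J. Imaging Sci.*, vol. 5, 2012.

[18] Y. Traonmilin, J.-F. Aujol, and A. Leclaire, "Projected gradient descent for non-convex sparse spike estimation," *IEEE Signal Processing Lett.*, vol. 27, 2020.

[19] V. Arya *et al.*, "Local search heuristics for $k$-median and facility location problems," *SIAM J. Comput.*, vol. 33, 2004.

[20] P. Jain, A. Tewari, and I. S. Dhillon, "Orthogonal matching pursuit with replacement," in *Proc. NIPS*, 2011.

[21] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc.*, vol. 8, 1974.

[22] A. Zygmund, *Trigonometric Series*, 2nd ed. Cambridge Univ. Press, 1959.

[23] S. K. Pichorides, "On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov," *Studia Math.*, vol. 44, 1972.
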